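\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propst}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{envdef}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\nH}[1]{\lVert#1\rVert_{\cH}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{Universally Consistent Offline Learning of Decision Functions in Monotone Games with Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monotone stochastic games with expectation constraints in which the players learn, from a fixed dataset, functions that map observed features to actions.
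Huang and Hu proved almost sure convergence to a regularized equilibrium of a finite-dimensional function space and raised the extension to universal kernels.
We prove almost sure $L^2$ convergence to the equilibrium set of the unregularized game over all measurable decision functions, for every universal kernel whose norm satisfies a Leibniz inequality.
For Sobolev kernels of order $s$ in dimension $d$, this holds for all games if and only if the regularization weights satisfy $\lambda_n\to0$ and $n^{2s/d}\lambda_n\to\infty$.
Universality alone suffices for paramonotone games, but not in general: the Gaussian kernel is inconsistent on a bilinear zero-sum game.
For fixed regularization we give an error bound independent of the dimension of the function space.
\end{abstract}

\section{Introduction}
In many games the players observe side information, such as a forecast or a market indicator, before they act.
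A strategy is then a decision function, and budgets or risk limits become constraints in expectation.
When the distribution is unknown, a natural approach is to solve a regularized empirical game built from historical data.

Huang and Hu \cite{hh} analyzed this approach for monotone games.
Their main result \cite[Thm.~3]{hh} fixes a finite-dimensional function space and a regularization weight $\lambda>0$.
It shows, without a rate, that the empirical solution converges almost surely (a.s.) to its population counterpart.
That limit need not be a Nash equilibrium (NE) of the underlying game: it is biased by the regularizer, and a player may profit by leaving the function space.
The extension to a reproducing kernel Hilbert space (RKHS) with a universal kernel is left open in \cite{hh}.

Density of the function space is the usual route to consistency for a single decision maker, who is compared with one fixed optimal function.
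In a game, the most profitable deviation depends on what the opponents have learned.
It therefore changes with the sample size, and it may remain too expensive in the RKHS norm at every stage.
We show that this obstruction does occur, and we give a condition on the kernel that removes it.

\textit{Contributions: }
Our main result, Theorem~\ref{thm:main}, establishes a.s.\ convergence to the equilibrium set of the unregularized game over \emph{all measurable} decision functions.
It covers every monotone game when the kernel satisfies a Leibniz inequality, and every universal kernel when the game is paramonotone.
Equilibria may be discontinuous and nonunique.
The Lipschitz and boundedness assumptions of \cite{hh} are replaced by continuity and a first moment.
Theorem~\ref{thm:sob} determines exactly which regularization schedules work for Sobolev kernels.
Theorem~\ref{thm:gauss} shows that consistency for arbitrary universal kernels is false.
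Along the way, Theorem~\ref{thm:fixed} extends \cite[Thm.~3]{hh} to every continuous kernel and adds a finite-sample bound.

\textit{Related Work: }
For a single agent, consistency with universal kernels is known for classification \cite{steinwart} and for decisions with side information \cite{bk}.
The closest recent work is that of Rahimi et al.\ \cite{rpk}, who study single-agent learning under expectation constraints over growing balls of a universal RKHS.
Oliveira and Thompson \cite{ot} give entropy-dependent bounds for finite-dimensional convex programs with expectation constraints.
Geiersbach and Milz \cite{gm} prove consistency for infinite-dimensional programs with almost sure constraints and a fixed regularizer.
For games, Zhao et al.\ \cite{zcj} obtain fast generalization rates for vector decisions under strong monotonicity, and McKenzie et al.\ \cite{mck} approximate contextual equilibria of strongly monotone games by neural networks.
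For a given distribution, equilibrium functions have been approximated by polynomials \cite{gxz,tx} and by step functions \cite{jr}.
We know of no earlier universal consistency theorem, or counterexample, for kernel learning in merely monotone games.

Our proofs borrow Minty's monotonicity argument \cite{ks}, covering arguments as in \cite{steinwart}, and facial reduction \cite{bw}.
Testing an inequality with a nonlinear function of its own solution is a familiar device from vanishing-viscosity limits.
The counterexample is modeled on the failure of the inf-sup condition in Galerkin methods \cite{brezzi}.

\textit{Notations}:
We write $[n]=\{1,\dots,n\}$, and $|\cdot|$, $|\cdot|_1$ for the Euclidean and $\ell_1$ norms.
Vector inequalities are entrywise.
The law of $X$ is $P_X$.
For functions, $\|\cdot\|_\infty$ is the supremum norm, while $\|\cdot\|_2$ and $\dist_2$ refer to $L^2(P_X)$.
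A Carath\'eodory function is measurable in the random argument and continuous in the others.

\section{Problem Setup and Preliminaries}

\subsection{The Game and Its Kernel Approximations}
Player $i\in[N]$ takes an action in $Z^i$.
At the joint action $a\in Z=\prod_iZ^i\subset\mathbb R^m$, it pays $J^i(a;Y)$, where $Y\in\mathcal Y$ is unobserved when the action is chosen.
The pseudo-gradient is $F(a;y)=[\nabla_{a^i}J^i(a;y)]_{i\in[N]}$, and $h=[h_j]_{j\in[q]}$ stacks the constraint functions.
All players observe a feature $X\in\cX$.
Let $\cM$ be the set of measurable maps $\cX\to Z$, and for $z,w\in\cM$ put
\begin{align*}
\bF(z,w)&=\E\langle F(z(X);Y),z(X)-w(X)\rangle,\\
\bh(z)&=\E\, h(z(X);Y).
\end{align*}
Given i.i.d.\ copies $(X^k,Y^k)_{k\ge1}$ of $(X,Y)$, let $\E_n$ be the average over the first $n$.
Replacing $\E$ by $\E_n$ defines $\bF_n$ and $\bh_n$.

Let $\mathsf k$ be a kernel on $\cX$ with RKHS $\cH$, and use $\nH{\cdot}$ also for the Hilbert norm of $\cH^m$.
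Fix a closed convex set
\[
\cC\subseteq\cC_Z\coloneqq\{z\in\cH^m\mid z(\cX)\subseteq Z\}.
\]
For $\lambda>0$, the learned profile $z_{n,\lambda}$ is the $z\in\cC$ with $\bh_n(z)\le0$ that solves the variational inequality (VI)
\begin{equation}\label{eq:vi}
\begin{gathered}
\bF_n(z,w)+\lambda\langle z,z-w\rangle_{\cH}\le0\\
\text{for all }w\in\cC\text{ with }\bh_n(w)\le0.
\end{gathered}
\end{equation}
This is the equilibrium condition of the empirical game in which player $i$ also pays $\frac\lambda2\nH{z^i}^2$.
Using $\bF,\bh$ in place of $\bF_n,\bh_n$ defines the population solution $z_\lambda$.

\subsection{Assumptions and Solution Concept}
\begin{assumption}\label{a:set}
$\cX$ is a compact metric space, $\mathsf k$ is continuous, and $\mathcal Y$ is a Borel subset of a Euclidean space.
Each $Z^i$ is compact and convex with nonempty interior.
\end{assumption}
\begin{assumption}\label{a:int}
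$F$ and $h$ are Carath\'eodory, and $B(y)\coloneqq\max_{a\in Z}\max\{|F(a;y)|,\max_j|h_j(a;y)|\}$ satisfies $\E B(Y)<\infty$.
\end{assumption}
\begin{assumption}\label{a:mono}
For every $y$, each $h_j(\cdot;y)$ is convex and $\langle F(a;y)-F(b;y),a-b\rangle\ge0$ for all $a,b\in Z$.
\end{assumption}
\begin{assumption}\label{a:slater}
There are $\bar z\in\cC$ and $\varepsilon_h>0$ with $\bh_j(\bar z)\le-\varepsilon_h$ for all $j$.
\end{assumption}

The operator in \eqref{eq:vi} is continuous and strongly monotone, so a unique solution exists whenever the feasible set is nonempty \cite[Ch.~III]{ks}.
Since $\bh_n(\bar z)\to\bh(\bar z)$, this is a.s.\ the case for all large $n$.
Set $D=\operatorname{diam}Z$ and $\kappa=\max_x\sqrt{\mathsf k(x,x)}$.

Let $\bar F(x,a)$ and $\bar h(x,a)$ be the means of $F(a;Y)$ and $h(a;Y)$ under a regular conditional law of $Y$ given $X=x$.
We set them to zero on the null set where $B$ has infinite conditional mean.
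They are Carath\'eodory, have integrable envelopes, and inherit monotonicity and convexity.

\begin{example}\label{ex:hh}
The model of \cite{hh}, with basis $(\phi_l)$ and radius $R$, is the case $\mathsf k(x,x')=\sum_l\phi_l(x)\phi_l(x')$, $Z^i=[-\kappa R,\kappa R]$, and $\cC=\{z\mid\nH{z^i}\le R\ \forall i\}$.
Its assumptions imply ours, and $\nH{\cdot}$ is the Euclidean norm of the coefficients.
\end{example}

\begin{envdef}
For $z\in\cM$ let
\[
\Gap(z)=\sup\{\bF(z,w)\mid w\in\cM,\ \bh(w)\le0\}.
\]
The equilibrium set is $\mathcal E=\{z\in\cM\mid\bh(z)\le0,\ \Gap(z)=0\}$.
\end{envdef}

This definition involves neither the kernel nor the regularizer.
Monotonicity makes $J^i$ convex in $a^i$.
Hence, when each constraint involves one player, as in \cite{hh}, $\mathcal E$ is the set of NEs, and $\Gap$ bounds the total gain from feasible unilateral deviations.
With shared constraints, $\mathcal E$ is the set of variational equilibria.

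\section{Deviation Results for Kernel Approximations}

\subsection{Uniform Approximation and Multiplier Bounds}
The unit ball of $\cH$ is bounded and equicontinuous.
Its covering number $\mathfrak n(\varepsilon)$ by $\|\cdot\|_\infty$-balls of radius $\varepsilon$ is therefore finite.
Write $\cC_Z(r)=\{z\in\cC_Z\mid\nH z\le r\}$.
The results of this section are proved in Appendix~A.

\begin{propst}\label{p:ulln}
Suppose Assumption~\ref{a:set} holds.
Let $\psi(a,b;y)$ be Carath\'eodory with $\E\max_{a,b\in Z}|\psi(a,b;Y)|<\infty$.
Let $r_n>0$ satisfy $\log\mathfrak n(\varepsilon/r_n)=o(n)$ for every $\varepsilon>0$.
Then a.s.
\[
\sup_{z,w\in\cC_Z(r_n)}\big|(\E_n-\E)\psi(z(X),w(X);Y)\big|\to0.
\]
\end{propst}

\begin{lemma}\label{l:kkt}
Suppose Assumptions~\ref{a:set}--\ref{a:slater} hold and every entry of $\bh_n(\bar z)$ is at most $-\sigma<0$.
Then $z=z_{n,\lambda}$ has a multiplier $\mu\in\mathbb R^q_+$ with $\mu\cdot\bh_n(z)=0$ and
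\begin{gather}
\bF_n(z,w)+\lambda\langle z,z-w\rangle_{\cH}\le\mu\cdot\bh_n(w),\ \forall w\in\cC,\label{eq:kkt}\\
\sigma|\mu|_1+\tfrac\lambda2\nH z^2\le D\,\E_nB+\tfrac\lambda2\nH{\bar z}^2.\label{eq:apriori}
\end{gather}
The same holds for $z_\lambda$ with $\E,\bF,\bh$ and $\sigma=\varepsilon_h$.
\end{lemma}

\subsection{Results for Fixed Regularization}
\begin{theorem}\label{thm:fixed}
Suppose Assumptions~\ref{a:set}--\ref{a:slater} hold and fix $\lambda>0$.
Then $\nH{z_{n,\lambda}-z_\lambda}\to0$ a.s.

Suppose also that $B\le M$ and every $h_j(\cdot;y)$ is $L$-Lipschitz.
For $\delta\in(0,1)$ put $t=\log\frac{2q+1}\delta$, $\Lambda=DM+\frac\lambda2\nH{\bar z}^2$, and
\[
\alpha_n=\frac{\kappa M(1+\sqrt{2t})}{\sqrt n},\quad
\beta_n=\frac{4L\kappa\sqrt{m\Lambda/\lambda}+M\sqrt{2t}}{\sqrt n}.
\]
If $\beta_n\le\varepsilon_h/2$, then with probability at least $1-\delta$ the solution $z_{n,\lambda}$ exists and
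\[
\nH{z_{n,\lambda}-z_\lambda}\le\frac{\alpha_n}\lambda+\sqrt{\frac{3\Lambda\beta_n}{\lambda\varepsilon_h}}.
\]
\end{theorem}

In Example~\ref{ex:hh}, this recovers \cite[Thm.~3]{hh} and adds the rate $O(n^{-1/4})$ with no further hypothesis.

\section{Solution Consistency Analysis with Vanishing Regularization}

\subsection{Leibniz Kernels and Paramonotone Games}
A fixed RKHS ball cannot approximate arbitrary equilibria, so from now on $\cC=\cC_Z$.
The kernel is \emph{universal} if $\cH$ is dense in $C(\cX)$.

\begin{envdef}
A kernel is \emph{Leibniz} if $\cH$ is closed under products and, for some $C_{\cH}$ and all $f,g\in\cH$,
\begin{equation}\label{eq:leib}
\nH{fg}\le C_{\cH}\big(\|f\|_\infty\nH g+\nH f\|g\|_\infty\big).
\end{equation}
A game is \emph{paramonotone} if, for a.e.\ $x$ and all $a,b\in Z$, $\langle\bar F(x,a)-\bar F(x,b),a-b\rangle=0$ implies $\bar F(x,a)=\bar F(x,b)$.
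\end{envdef}

Strictly monotone games and games with a convex potential are paramonotone \cite{iusem}.
Bilinear zero-sum games generally are not.

\begin{example}\label{ex:sob}
(Sobolev Kernels)
Let $\cX$ be $[0,1]^d$ or the $d$-torus, and let $\cH=H^s(\cX)$ with an equivalent norm, where $s>d/2$.
Mat\'ern and Laplace kernels on the cube are of this type.
Such kernels are universal, and $\log\mathfrak n(\varepsilon)\le C\varepsilon^{-d/s}$ \cite{bs}.
They are also Leibniz.
Indeed, \eqref{eq:leib} is the classical product estimate in $H^s(\mathbb R^d)$ \cite[Lemma~A.8]{tao}.
It passes to the torus by localization, and to the cube by Stein's extension operator \cite[Ch.~VI]{stein}, which is bounded on both $L^\infty$ and $H^s$.
\end{example}

\subsection{Convergence to the Equilibrium Set}
\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:set}--\ref{a:slater} hold and $\mathsf k$ is universal.
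Assume that either (a) the kernel is Leibniz, or (b) the game is paramonotone.
Let
\begin{equation}\label{eq:sched}
\lambda_n\to0,\qquad\log\mathfrak n(\varepsilon\sqrt{\lambda_n})=o(n)\quad\forall\varepsilon>0.
\end{equation}
Then $\mathcal E\ne\varnothing$ and
\begin{equation}\label{eq:cons}
\dist_2(z_{n,\lambda_n},\mathcal E)\to0\quad\text{a.s.}
\end{equation}
Moreover, $\Gap(z_{n,\lambda_n})\to0$ and $\limsup_n\bh_j(z_{n,\lambda_n})\le0$ for all $j$, a.s.
\end{theorem}

Condition \eqref{eq:sched} depends only on the kernel.
It can always be met, for instance by letting $\lambda_n\to0$ so slowly that $\log\mathfrak n(\lambda_n)=o(n)$.

The proof, given in Appendix~B, first shows that the penalty $\lambda_n\nH{z_{n,\lambda_n}}^2$ vanishes.
By the next lemma, in case (a) an approximate best response to $z_{n,\lambda_n}$ then has vanishing penalty too, so it can serve as a test function in \eqref{eq:kkt}.

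\begin{lemma}\label{l:approx}
Suppose Assumption~\ref{a:set} holds and $\mathsf k$ is universal.
Then $\cC_Z$ is $L^2$-dense in $\cM$.
Suppose also that $\mathsf k$ is Leibniz.
For every Carath\'eodory $T:\cX\times Z\to Z$ and $\eta>0$, there are a continuous $g:\cX\times Z\to Z$ and $C_g<\infty$ such that $\E\max_a|T(X,a)-g(X,a)|\le\eta$ and, for all $z\in\cC_Z$,
\[
g(\cdot,z(\cdot))\in\cC_Z,\qquad\nH{g(\cdot,z(\cdot))}\le C_g(1+\nH z).
\]
\end{lemma}

By density, it suffices to verify Assumption~\ref{a:slater} with some $\bar z\in\cM$.
The second lemma turns approximate equilibrium conditions into strong convergence, even though $\cM$ need not be compact.
It is in the spirit of \cite{visintin}.

\begin{lemma}\label{l:face}
Suppose Assumptions~\ref{a:set}--\ref{a:mono} hold.
Let $S(x)\subseteq Z$ be a measurable multifunction with nonempty compact convex values.
Let $I_0,I_1\subseteq[q]$ be disjoint, with $\bar h_j(x,\cdot)$ affine on $S(x)$ for $j\in I_0$.
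Let $\mathcal T$ consist of the measurable selections $z$ of $S$ with $\bh_j(z)=0$ on $I_0$ and $\bh_j(z)\le0$ on $I_1$.
Suppose a deterministic sequence $z_n\in\cM$ satisfies $\dist(z_n(\cdot),S(\cdot))\to0$ in $P_X$-measure, $\bh_j(z_n)\to0$ on $I_0$, and $\limsup_n\bh_j(z_n)\le0$ on $I_1$.
Then $\mathcal T\ne\varnothing$ and $\dist_2(z_n,\mathcal T)\to0$.
\end{lemma}

\subsection{Sharpness of the Conditions}
The following two results are proved in Appendix~C.

\begin{theorem}\label{thm:sob}
Let $\mathsf k$ be as in Example~\ref{ex:sob} and let $\lambda_n>0$ be deterministic.
Then \eqref{eq:cons} holds for all games and distributions satisfying Assumptions~\ref{a:set}--\ref{a:slater} if and only if $\lambda_n\to0$ and $n^{2s/d}\lambda_n\to\infty$.
\end{theorem}

To see that (a) and (b) cannot both be dropped, identify $\mathbb R^2$ with $\mathbb C$.
Let $X=Y$ be uniform on the unit circle $\cX$, and take $h\equiv-1$.
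Two players choose $u,v\in[-1,1]^2$ and pay $J^1=-J^2=\ell$, where
\begin{equation}\label{eq:game}
\begin{gathered}
\ell(u,v;y)=\re\big[\bar v\,y^{-7}(u-f(y))\big],\\
f(y)=\textstyle\sum_{j\ge1}c_jy^j,\qquad c_j=1/(2j^2).
\end{gathered}
\end{equation}
The pseudo-gradient is bounded, and it is Lipschitz and monotone in the actions.
Separating real and imaginary parts gives a game with four scalar players and the same VI.

\begin{theorem}\label{thm:gauss}
The game \eqref{eq:game} has the unique equilibrium $z_\star=(f,0)$.
Let $\mathsf k(x,x')=e^{-\tau|x-x'|^2}$ for any fixed $\tau>0$.
There is $c>0$ such that a.s., for all large $n$ and simultaneously for all $\lambda\ge\exp(-n^{1/12})$,
\[
\|z_{n,\lambda}-z_\star\|_2\ge c\quad\text{and}\quad\Gap(z_{n,\lambda})\ge c.
\]
\end{theorem}

The Gaussian kernel is universal, yet no choice of $\lambda$ in this range succeeds, even with knowledge of the distribution.
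By Theorem~\ref{thm:sob}, every Sobolev kernel on the circle learns the same game with $\lambda_n=1/n$.

\section{Conclusion}
Offline learning with a universal Leibniz kernel converges to the true equilibrium set of a monotone game with expectation constraints.
Universality alone is enough for paramonotone games and can fail for bilinear ones.
We have not shown that \eqref{eq:leib} is necessary, and Gaussian kernels with shrinking bandwidth are not covered.
Efficient handling of the pointwise constraint $z(\cX)\subseteq Z$ is a further question.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs for the Deviation Results}

\subsubsection{Proof of Proposition~\ref{p:ulln}}
Fix $\eta>0$.
The map $y\mapsto\psi(\cdot,\cdot;y)$ is Bochner integrable in the separable space $C(Z^2)$.
Hence there is a simple function $\psi'$ with polynomial values such that $\Delta(y)=\max_{a,b}|\psi-\psi'|$ has mean at most $\eta$.
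This $\psi'$ is bounded by some $M'$ and is $L'$-Lipschitz in $(a,b)$.

Choose $\varepsilon>0$ with $2\sqrt{2m}L'\varepsilon\le\eta$.
Covering each of the $2m$ coordinates splits $\cC_Z(r_n)^2$ into at most $\mathfrak n(\varepsilon/r_n)^{2m}$ cells.
Within a cell, $\psi'(z(x),w(x);y)$ varies by at most $\eta$ for each $(x,y)$.
Pick one pair in every cell.
By Hoeffding's inequality, the probability that $|(\E_n-\E)\psi'|>\eta$ at some chosen pair is at most
\[
2\,\mathfrak n(\varepsilon/r_n)^{2m}\exp\big(-n\eta^2/(2M'^2)\big),
\]
which is summable.
By the Borel--Cantelli lemma and the strong law for $\Delta$, the limit superior of the supremum in question is a.s.\ at most $5\eta$.
Let $\eta\to0$ along a sequence.

\subsubsection{Proof of Lemma~\ref{l:kkt}}
The left side of \eqref{eq:kkt} is affine in $w$.
Over $\{w\in\cC\mid\bh_n(w)\le0\}$ it attains its maximum, zero, at $w=z$.
As $\bar z$ is strictly feasible, the Lagrange multiplier theorem for convex programs \cite[Sec.~8.3]{luen} gives \eqref{eq:kkt} and complementarity.
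For \eqref{eq:apriori}, take $w=\bar z$ and use $|\bF_n|\le D\,\E_nB$ together with
\begin{equation}\label{eq:sq}
\langle z,z-w\rangle_{\cH}\ge\tfrac12\nH z^2-\tfrac12\nH w^2.
\end{equation}
The population case is identical.

\subsubsection{Proof of Theorem~\ref{thm:fixed}}
Write $z=z_\lambda$, $\hat z=z_{n,\lambda}$, and $e=\nH{\hat z-z}$.
When $\bh_n(\bar z)\le-\varepsilon_h/2$, Lemma~\ref{l:kkt} supplies multipliers $\mu$ and $\hat\mu$.
Test each instance of \eqref{eq:kkt} with the other solution and add.
Monotonicity gives $\bF_n(\hat z,z)\ge-\bF_n(z,\hat z)$, and feasibility gives $\bh(z)\le0$ and $\bh_n(\hat z)\le0$.
Thus
\begin{equation}\label{eq:basic}
\begin{split}
\lambda e^2\le{}&(\bF_n-\bF)(z,\hat z)+\mu\cdot(\bh-\bh_n)(\hat z)\\
&+\hat\mu\cdot(\bh_n-\bh)(z).
\end{split}
\end{equation}
By the strong law and \eqref{eq:apriori}, a.s.\ this applies for all large $n$, with $\hat\mu$ and $\nH{\hat z}$ bounded by a deterministic constant.
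Proposition~\ref{p:ulln} with a constant radius gives $e\to0$.

For the rate, the vector $\zeta=F(z(X);Y)\mathsf k(X,\cdot)\in\cH^m$ has norm at most $\kappa M$.
So $\nH{(\E_n-\E)\zeta}$ has mean at most $\kappa M/\sqrt n$.
By McDiarmid's inequality, it exceeds $\alpha_n$ with probability at most $\exp(-t)$.

Next let $r=\sqrt{2\Lambda/\lambda}$.
For $L$-Lipschitz functions $g_k$ and independent uniform signs, the vector contraction inequality \cite{maurer} states that
\[
\E\sup_w\sum_k\epsilon_kg_k(w(x_k))\le\sqrt2L\,\E\sup_w\sum_{k,l}\epsilon_{kl}w_l(x_k).
\]
Over $\cC_Z(r)$, the last expectation is at most $r\kappa\sqrt{mn}$.
By symmetrization, each of the $2q$ variables $\sup_{w\in\cC_Z(r)}\pm(\bh_n-\bh)_j(w)$ has mean at most $2\sqrt2Lr\kappa\sqrt{m/n}$.
By McDiarmid's inequality, each exceeds $\beta_n$ with probability at most $\exp(-t)$.

Exclude these $2q+1$ events.
Since $\nH{\bar z}\le r$, we have $\bh_n(\bar z)\le-\varepsilon_h/2$.
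Then \eqref{eq:apriori} gives $z,\hat z\in\cC_Z(r)$ and $|\mu|_1+|\hat\mu|_1\le3\Lambda/\varepsilon_h$.
Now \eqref{eq:basic} yields $\lambda e^2\le\alpha_ne+3\Lambda\beta_n/\varepsilon_h$, and the bound follows.

\subsection{Proofs for the Consistency Analysis}
All selections and projections below are measurable by the measurable maximum theorem \cite[Thm.~18.19]{ab}.
It states that optimizing a Carath\'eodory function over a measurable multifunction with nonempty compact values gives a measurable value, a measurable solution multifunction, and a measurable selection of solutions.

We also use two facts about a Carath\'eodory function $\psi(x,\cdot)$ on a compact set, with integrable envelope.

(F1) Let $\omega(x,\cdot)$ be the modulus of continuity of $\psi(x,\cdot)$.
If $\delta_n\to0$ in $P_X$-measure, then $\E\,\omega(X,\delta_n(X))\to0$.

(F2) Suppose $\psi(x,\cdot)\ge0$ on a compact set $S(x)$, with nonempty zero set $S'(x)\subseteq S(x)$.
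If $z_n(x)\in S(x)$ and $\E\psi(X,z_n(X))\to0$, then $\dist(z_n,S')\to0$ in $P_X$-measure.

Both follow by passing to a.e.\ convergent subsequences, using dominated convergence for (F1) and compactness for (F2).
By (F1), $\bF$, $\bh$, and $\Gap$ are uniformly continuous for $\|\cdot\|_2$.

\subsubsection{Proof of Lemma~\ref{l:approx}}
View $T$ as an element of $L^1(P_X;C(Z;\mathbb R^m))$, in which continuous maps are dense.
Take a continuous approximation, project its values onto $Z$, and contract them slightly toward an interior point of $Z$.
This produces a continuous $g_0$ within $\eta/2$ of $T$ whose range is a compact subset of the interior of $Z$.
By the Stone--Weierstrass theorem and universality, $g_0$ is a uniform limit of finite sums
\[
g(x,a)=\textstyle\sum_\alpha p_\alpha(x)a^\alpha,\qquad p_\alpha\in\cH^m,
\]
over multi-indices $\alpha$.
A close enough $g$ takes values in $Z$ and is within $\eta$ of $T$.
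The same construction without the variable $a$ proves the density claim, since $L^1$ and $L^2$ convergence agree on $\cM$.

For $p\in\cH$ and a coordinate $z_l$ of $z\in\cC_Z$, \eqref{eq:leib} gives
\[
\nH{pz^\alpha z_l}\le C_{\cH}\big(\|pz^\alpha\|_\infty\nH{z_l}+\nH{pz^\alpha}\|z_l\|_\infty\big).
\]
The supremum norms are bounded independently of $z$, because $Z$ is bounded.
Induction on the degree gives $\nH{pz^\alpha}\le C_{p,\alpha}(1+\nH z)$.
Summing over the terms of $g$ completes the proof.

\subsubsection{Proof of Lemma~\ref{l:face}}
Replace $z_n(x)$ by its projection onto $S(x)$.
This changes $z_n$ by $o(1)$ in $L^2$ and preserves the hypotheses by (F1).
We induct on the size of $I=I_0\cup I_1$, the case $I=\varnothing$ being immediate.

Let $\mathcal D\subseteq\mathbb R^I$ consist of the vectors $[\bh_j(z)+p_j]_{j\in I}$, where $z$ is a selection of $S$, $p_j=0$ on $I_0$, and $p_j\ge0$ on $I_1$.
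This set is convex, and $z_n$ generates a point $r_n\in\mathcal D$ with $r_n\to0$.

Suppose first that $\mathcal D$ contains a closed ball of radius $\varepsilon$ about $0$.
If $r_n=0$, then $z_n\in\mathcal T$.
Otherwise, choose a selection $w_n$ that generates $-\varepsilon r_n/|r_n|$.
Then $(\varepsilon z_n+|r_n|w_n)/(\varepsilon+|r_n|)$ lies in $\mathcal T$ and is within $D|r_n|/\varepsilon$ of $z_n$.

In the remaining case, separation gives $\nu\in\mathbb R^I\setminus\{0\}$ with $\nu\cdot r\ge0$ on $\mathcal D$.
Necessarily $\nu_j\ge0$ on $I_1$, so every term of $\phi(x,\cdot)=\sum_{j\in I}\nu_j\bar h_j(x,\cdot)$ is convex on $S(x)$.
Let $\phi_*(x)$ be the minimum of $\phi(x,\cdot)$ over $S(x)$, and let $S'(x)$ be the compact convex set of minimizers.
Using a selection of $S'$ for the first inequality,
\[
0\le\E\phi_*(X)\le\textstyle\sum_{j\in I}\nu_j\bh_j(z_n)\le\nu\cdot r_n\to0.
\]
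Hence $\E\phi_*=0$, and (F2) applied to $\phi-\phi_*$ gives $\dist(z_n,S')\to0$ in measure.

Let $I_+=\{j\in I_1\mid\nu_j>0\}$.
Convex functions with a constant sum are affine, so $\bar h_j(x,\cdot)$ is affine on $S'(x)$ for $j\in I_+$.
Also $\bh_j(z_n)\to0$ on $I_+$, because the displayed sum tends to zero and each term has nonpositive limit superior.

Pick $j_0$ with $\nu_{j_0}\ne0$.
The induction hypothesis applies to $S'$, with equality indices $(I_0\cup I_+)\setminus\{j_0\}$ and inequality indices $I_1\setminus I_+$.
It gives a nonempty set $\mathcal T'$ with $\dist_2(z_n,\mathcal T')\to0$.
Every $z\in\mathcal T'$ satisfies $\nu_{j_0}\bh_{j_0}(z)=\sum_j\nu_j\bh_j(z)=\E\phi_*=0$.
Thus $\mathcal T'\subseteq\mathcal T$.

\subsubsection{Proof of Theorem~\ref{thm:main}}
Write $z_n=z_{n,\lambda_n}$.
Apply Proposition~\ref{p:ulln} to $\langle F(a;y),a-b\rangle$ and to each $h_j$, with $r_n=A/\sqrt{\lambda_n}$ for every integer $A\ge1$.
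Fix a sample path on which all these limits hold, together with $\E_nB\to\E B$.
Such paths have probability one, and the rest of the proof is deterministic.

\emph{Step 1: a limiting inequality.}
For large $n$, Lemma~\ref{l:kkt} applies with $\sigma=\varepsilon_h/2$.
The multipliers $\mu_n$ and the numbers $\lambda_n\nH{z_n}^2$ are therefore bounded.
It suffices to prove \eqref{eq:cons} along an arbitrary subsequence on which $\mu_n$ converges, say to $\mu$.
Feasibility, complementarity, and uniform convergence give
\begin{equation}\label{eq:comp}
\limsup_n\bh_j(z_n)\le0,\qquad\mu_j\bh_j(z_n)\to0.
\end{equation}
Define
\[
\rho_x(a,b)=\langle\bar F(x,a),a-b\rangle+\mu\cdot\big(\bar h(x,a)-\bar h(x,b)\big)
\]
and $R(z,w)=\E\rho_X(z(X),w(X))$.
Let $w_n\in\cC_Z$ be any sequence with $\lambda_n\nH{w_n}^2\to0$.
By \eqref{eq:kkt}, \eqref{eq:sq}, and complementarity,
\[
\bF_n(z_n,w_n)+\mu_n\cdot(\bh_n(z_n)-\bh_n(w_n))+\tfrac{\lambda_n}2\nH{z_n}^2\le o(1).
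\]
Both $z_n$ and $w_n$ lie in $\cC_Z(A/\sqrt{\lambda_n})$ for some $A$, so
\begin{equation}\label{eq:key}
\limsup_n\big\{R(z_n,w_n)+\tfrac{\lambda_n}2\nH{z_n}^2\big\}\le0.
\end{equation}

\emph{Step 2: the pointwise problem.}
The function $\rho_x$ is continuous, concave in $b$, and zero on the diagonal.
Moreover,
\begin{equation}\label{eq:mon}
\rho_x(a,b)+\rho_x(b,a)=\langle\bar F(x,a)-\bar F(x,b),a-b\rangle\ge0.
\end{equation}
Put $\gamma_x(a)=\max_{b\in Z}\rho_x(a,b)\ge0$ and $S(x)=\{a\in Z\mid\gamma_x(a)=0\}$.
Kakutani's theorem, applied to $a\mapsto\arg\max_b\rho_x(a,b)$, shows that $S(x)\neq\varnothing$.
So $S=\arg\min\gamma$ is measurable and compact-valued.
Minty's argument gives
\begin{equation}\label{eq:minty}
S(x)=\{a\in Z\mid\rho_x(b,a)\ge0\ \ \forall b\in Z\}.
\end{equation}
Indeed, ``$\subseteq$'' follows from \eqref{eq:mon}.
For $a$ in the right side and $b_t=(1-t)a+tb$, concavity gives $0\ge(1-t)\rho_x(b_t,a)+t\rho_x(b_t,b)$.
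Hence $\rho_x(b_t,b)\le0$, and $t\downarrow0$ gives $a\in S(x)$.

By \eqref{eq:minty}, $S(x)$ is convex and $\rho_x$ vanishes on $S(x)^2$.
Therefore $\mu\cdot\bar h(x,\cdot)$ is affine on $S(x)$.
By convexity of its terms, so is each $\bar h_j(x,\cdot)$ with $\mu_j>0$.

\emph{Step 3: the penalty vanishes.}
Let $z^\circ$ be a measurable selection of $S$.
Use \eqref{eq:key} with a fixed $w\in\cC_Z$, and then let $w\to z^\circ$ in $L^2$, as Lemma~\ref{l:approx} permits.
Since $R$ is uniformly continuous, \eqref{eq:key} holds with $z^\circ$ in place of $w_n$.
By \eqref{eq:minty}, $\rho_x(a,z^\circ(x))\ge0$ for all $a$.
Both terms are thus nonnegative, and
\begin{equation}\label{eq:energy}
R(z_n,z^\circ)\to0,\qquad\lambda_n\nH{z_n}^2\to0.
\end{equation}

\emph{Step 4: $\dist(z_n,S)\to0$ in measure.}
In case (a), fix $\eta>0$ and let $T(x,a)$ be the unique maximizer of $\rho_x(a,b)-\eta|b-a|^2$ over $b\in Z$.
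It is measurable in $x$, and it is continuous in $a$ by Berge's theorem.
It satisfies $\rho_x(a,T(x,a))\ge\gamma_x(a)-\eta D^2$.
By (F1), Lemma~\ref{l:approx} supplies a map $g$, independent of $n$, with
\[
\E\max_a\big|\rho_X(a,T(X,a))-\rho_X(a,g(X,a))\big|\le\eta.
\]
Put $w_n=g(\cdot,z_n(\cdot))\in\cC_Z$.
By \eqref{eq:energy},
\[
\lambda_n\nH{w_n}^2\le2C_g^2\lambda_n(1+\nH{z_n}^2)\to0.
\]
So \eqref{eq:key} applies and gives $\limsup_n\E\gamma_X(z_n(X))\le\eta(1+D^2)$.
Let $\eta\to0$ and use (F2).

In case (b), write $a^\circ=z^\circ(x)$ and suppose $\rho_x(a,a^\circ)=0$.
Since $\rho_x(a^\circ,a)\le0$, the inner product in \eqref{eq:mon} vanishes at $(a,a^\circ)$.
Paramonotonicity gives $\bar F(x,a)=\bar F(x,a^\circ)$.
Then $\rho_x(a,b)=\rho_x(a,a^\circ)+\rho_x(a^\circ,b)\le0$ for all $b$, so $a\in S(x)$.
The claim now follows from (F2) and $R(z_n,z^\circ)\to0$.

\emph{Step 5: strong convergence.}
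Apply Lemma~\ref{l:face} with $I_0=\{j\mid\mu_j>0\}$ and $I_1=[q]\setminus I_0$.
Its hypotheses hold by \eqref{eq:comp} and Steps 2 and 4.
Each $z\in\mathcal T$ is feasible, and for every $w\in\cM$ with $\bh(w)\le0$,
\[
\bF(z,w)=R(z,w)+\mu\cdot\bh(w)\le0.
\]
Thus $\varnothing\ne\mathcal T\subseteq\mathcal E$, which proves \eqref{eq:cons}.
The remaining assertions follow from the uniform continuity of $\Gap$ and $\bh$.

\subsection{Proofs for the Sharpness Results}

\subsubsection{Proof of Theorem~\ref{thm:sob}}
Sufficiency follows from Theorem~\ref{thm:main} and Example~\ref{ex:sob}.
For necessity we use one player, with $X$ uniform.

Suppose $\lambda_n\ge\lambda_0>0$ along a subsequence.
Take $Z=[-1,1]$, $h\equiv-1$, $J=(a-y)^2/2$, and $Y=f(X)$, where $f$ is the indicator of a proper subcube.
Then $\mathcal E=\{f\}$.
By \eqref{eq:apriori}, the subsequence of solutions is bounded in $\cH$, hence relatively compact in $C(\cX)$.
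It cannot converge in $L^2$ to $f$, which has no continuous version.

Now suppose $\lambda_n\le An^{-2s/d}$ along a subsequence, to which we restrict attention.
Take actions $(u,v)\in[-1,1]^2$, $J=-u$, and $h=u+yv$, with $Y$ an independent uniform sign.
The constraint is $\E u\le0$, and $(-1,0)$ is strictly feasible.
The learned pair $(u_n,v_n)$ minimizes
\[
-\E_nu+\tfrac{\lambda_n}2(\nH u^2+\nH v^2)\ \text{ s.t. }\ \E_n[u+Yv]\le0.
\]
Comparing $u_n$ with the constant function $\E_nu_n$ shows that $\nH{u_n}\le\nH1$.
So $(\E_n-\E)u_n\to0$ a.s.\ by Proposition~\ref{p:ulln}.

Split $\cX$ into $l^d$ equal cubes $Q$, where $l=\lceil n^{1/d}\rceil$.
Fix a smooth $[0,1]$-valued bump supported in the open unit cube and equal to one on the concentric cube of half the side.
Let $\varphi_Q$ be its rescaling to $Q$, and put
\[
s_Q=\E_n[Y\varphi_Q(X)],\qquad W_n=\textstyle\sum_Q|s_Q|\in[0,1].
\]
A cube contributes $1/n$ if it contains exactly one sample and that sample lies in its central part.
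Hence $\E W_n\ge2^{-d}(1-l^{-d})^{n-1}\ge2^{-d}/e$.
Changing one sample changes $W_n$ by at most $2/n$.
By McDiarmid's inequality and the Borel--Cantelli lemma, a.s.\ $W_n\ge c_0\coloneqq2^{-d}/3$ for all large $n$.

For $\theta\in(0,1]$, the pair $u\equiv\theta W_n$, $v=-\theta\sum_Q\operatorname{sign}(s_Q)\varphi_Q$ is empirically feasible.
The supports are disjoint, so $\|v\|_{H^j}\le C_j\theta l^j$ for integers $j\ge0$.
Interpolation gives $\nH v\le C\theta l^s$.
Comparing objective values,
\[
\E_nu_n\ge\theta W_n-C'\theta^2-\tfrac{\lambda_n}2\nH1^2,
\]
with $C'$ independent of $n$ and $\theta$.
A small fixed $\theta$ gives $\liminf\E u_n\ge\theta c_0/2$ a.s.
Every equilibrium has $\E u\le0$, so \eqref{eq:cons} fails.

\subsubsection{Proof of Theorem~\ref{thm:gauss}}
Since $\ell$ is affine in each action,
\[
\Gap(u,v)=\sup_{v'}\E\ell(u,v')-\inf_{u'}\E\ell(u',v).
\]
The action sets contain the unit disc, and $|f|\le\pi^2/12<1$.
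Optimizing pointwise over $|v'|\le1$ and $|u'-f|\le1-\pi^2/12$ gives
\begin{equation}\label{eq:gap}
\Gap(u,v)\ge\E|u-f|+(1-\pi^2/12)\,\E|v|.
\end{equation}
As $\Gap(f,0)=0$, the equilibrium is unique.
Actions are bounded, so the right side of \eqref{eq:gap} dominates a positive multiple of $\|z-z_\star\|_2^2$.
It remains to bound this distance from below.
In what follows, $C$ denotes constants depending only on $\tau$.

\emph{Step 1: the spectrum.}
Expanding the exponential gives $\mathsf k(x,x')=\sum_{j\in\mathbb Z}t_j(x/x')^j$, where for $j\ge0$
\[
t_{\pm j}=e^{-2\tau}\sum_{l\ge0}\frac{\tau^{2l+j}}{l!\,(l+j)!},\qquad t_{j+1}\le\frac{\tau\,t_j}{j+1}.
\]
In particular, $t_{j+l}\le C2^{-l}t_j$ for $j,l\ge0$.
A complex function $u=\sum_ju_jx^j$, viewed in $\cH^2$, has $\nH u^2=\sum_j|u_j|^2/t_j$.
Write $z_{n,\lambda}=(\hat u,\hat v)$.
By \eqref{eq:apriori} with $\bar z=0$,
\begin{equation}\label{eq:coef}
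|\hat u_j|^2+|\hat v_j|^2\le\min\{4,\,Ct_j/\lambda\}.
\end{equation}
Let $\lambda_0>0$ be small, to be fixed below, and first consider $\exp(-n^{1/12})\le\lambda\le\lambda_0$.
Let $K$ be the largest integer with $t_K\ge\lambda$.
Then $K\to\infty$ as $\lambda\to0$, and $\lambda\le C2^{-K}$ gives $K\le Cn^{1/12}$.
Since $t_{K+1}<\lambda\le t_K$,
\begin{equation}\label{eq:spec}
\begin{gathered}
\lambda/t_j\le C2^{j-K}\quad(0\le j\le K),\\
t_j/\lambda\le C2^{K-j}\quad(j>K),\\
\lambda/t_{K-3}+t_{K+4}/\lambda\le CK^{-3}.
\end{gathered}
\end{equation}

\emph{Step 2: two comparison functions.}
Let $\mathcal L(u,v)=\E\ell(u,v)+\frac\lambda2(\nH u^2-\nH v^2)$, and define $\mathcal L_n$ with $\E_n$.
Setting $c_j=0$ for $j\le0$, we have
\[
\E\ell(u,v)=\re\textstyle\sum_j\overline{v_{j-7}}\,(u_j-c_j).
\]
So frequency $K-3$, which is cheap for the second player, is coupled to frequency $K+4$, which is expensive for the first.
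Take $u^0=\sum_{j=1}^Kc_jx^j$ and $v^0=-x^{K-3}$, both with values in the unit disc.
Completing the square in $\hat u_{K+4}$ and using \eqref{eq:spec},
\begin{equation}\label{eq:low}
\begin{split}
\mathcal L(\hat u,v^0)&\ge c_{K+4}-\frac{t_{K+4}}{2\lambda}-\frac\lambda{2t_{K-3}}\\
&\ge c_{K+4}-CK^{-3}.
\end{split}
\end{equation}
For $\mathcal L(u^0,\hat v)$, apply the Cauchy--Schwarz inequality to the terms $K<j\le K+7$ and complete squares for $j\ge K+8$:
\begin{equation}\label{eq:up}
\begin{split}
\mathcal L(u^0,\hat v)&\le\sqrt7c_{K+1}\|\hat v\|_2+\sum_{j\ge K+8}\frac{c_j^2t_{j-7}}{2\lambda}+\sum_{j=1}^K\frac{\lambda c_j^2}{2t_j}\\
&\le\sqrt7c_{K+1}\|\hat v\|_2+CK^{-4}.
\end{split}
\end{equation}
The last line uses $\sum_{j\ge1}j^{-4}2^{-|j-K|}\le CK^{-4}$.

\emph{Step 3: the sampling error.}
By Hoeffding's inequality and the Borel--Cantelli lemma, a.s.\ for all large $n$ the empirical means of the monomials $x^j$, $1\le|j|\le n$, have modulus at most $n^{-1/3}$.
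This event does not depend on $\lambda$.
Bounding the means with $|j|>n$ by $1\le n^{-1/3}|j|^{1/3}$ gives
\[
|(\E_n-\E)g|\le n^{-1/3}\|g\|_*,\quad\|g\|_*\coloneqq\textstyle\sum_j(1+|j|)^{1/3}|g_j|.
\]
The norm $\|\cdot\|_*$ is submultiplicative and invariant under conjugation.
We have $\|u^0-f\|_*\le\|f\|_*<\infty$ and $\|v^0\|_*\le K^{1/3}$.
By \eqref{eq:coef} and \eqref{eq:spec}, $\|\hat u\|_*+\|\hat v\|_*\le CK^{4/3}$.
Thus, at both $(\hat u,v^0)$ and $(u^0,\hat v)$,
\[
|\mathcal L_n-\mathcal L|\le Cn^{-1/3}K^{5/3}\le CK^{-7/3},
\]
where we used $K\le Cn^{1/12}$.

\emph{Step 4: conclusion.}
By \eqref{eq:vi}, $(\hat u,\hat v)$ is a saddle point of $\mathcal L_n$ on $\cC_Z$, so $\mathcal L_n(\hat u,v^0)\le\mathcal L_n(u^0,\hat v)$.
Combining this with \eqref{eq:low}, \eqref{eq:up}, and Step 3,
\[
\|\hat v\|_2\ge\frac{c_{K+4}-CK^{-7/3}}{\sqrt7\,c_{K+1}}.
\]
The right side tends to $1/\sqrt7$ as $K\to\infty$.
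Fix $\lambda_0$ so small that it is at least $1/3$ whenever $\lambda\le\lambda_0$.

Finally, let $\lambda>\lambda_0$.
Since $t_j/c_j^2\to0$, \eqref{eq:coef} provides one index $j\ge1$, independent of $n$ and $\lambda$, with $|\hat u_j|\le c_j/2$.
Then $\|\hat u-f\|_2\ge c_j/2$.
In both ranges, $\|z_{n,\lambda}-z_\star\|_2\ge\min\{1/3,\,c_j/2\}$.

\end{document}
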